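# On the Optimality of the Perturbed Leader for Every Network and Every Matroid in the Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit linear optimization an algorithm repeatedly picks one of $m$ vectors in $\mathbb R^n$ and sees only the cost of its own choice. Kujala and Elomaa bounded the regret of following the perturbed leader over $T$ rounds by $O(T^{2/3})$ and asked what regret is achievable. Later work reached $O(\sqrt{nT\ln m})$. This is the right order for the hardest decision sets, but for a given set it can be too large by a polynomial factor.

We answer the question, up to logarithmic factors and for polynomially long horizons, for each acyclic routing network, each bipartite matching problem, and each matroid. The minimax pseudo-regret against an adaptive adversary is $\tilde\Theta(\omega\sqrt T)$, where $\omega$ is the value of an explicit concave program. A single perturbed leader algorithm attains this rate on all of these sets, using only a linear optimization oracle. Its guarantee follows from an entropy bound that holds for every finite decision set.

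## 1 Introduction

An *online decision problem* is given by a set $X\subset\mathbb R^n$ of $m$ decisions, where $n,m\ge2$. In round $t=1,\dots,T$ an adversary fixes a cost vector $c_t$ with $|c_t\cdot x|\le R$ for all $x\in X$. The algorithm then selects $x_t\in X$. In the *bandit setting* it learns only $c_t\cdot x_t$. An *oblivious* adversary fixes all costs beforehand, whereas an *adaptive* one may react to earlier decisions. By *regret* we mean

$$\max_{x\in X}\ \mathbb E\sum_{t=1}^T c_t\cdot(x_t-x).$$

For a fixed cost sequence this is the usual expected regret. Against an adaptive adversary it is known as pseudo-regret. We write $d$ for the dimension of the affine hull of $X$.

The set $X$ is often too large to list. In *online routing* it consists of the edge incidence vectors of all routes between two nodes of a directed acyclic graph. The *Follow the Perturbed Leader* (FPL) method of Kalai and Vempala [1] needs only an oracle $M(c)\in\arg\min_{x\in X}c\cdot x$, which it applies to the past costs plus noise. Awerbuch and Kleinberg [2] and McMahan and Blum [3] adapted it to bandit feedback. Kujala and Elomaa [4] proved a regret of $O(T^{2/3})$ in general and $O(\sqrt{Tm\ln m})$ for $m$ independent experts, both against an oblivious adversary.

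The worst case is now well understood. Dani, Hayes, and Kakade [5] obtained $\sqrt T$ regret, and Bubeck, Cesa-Bianchi, and Kakade [6] sharpened it to $O(R\sqrt{nT\ln m})$. Log-concave sampling gives $\tilde O(Rn\sqrt T)$ in polynomial time [7]. For FPL, Honda, Ito, and Tsuchiya [8] reached the optimal order in the expert setting. The work closest to ours is that of Wei [9], who lets a Gaussian perturbation adapt to the past estimates. His regret is $\tilde O(Rd^{5/4}\sqrt T)$ with the oracle alone, and $\tilde O(Rd\sqrt T)$ when an optimal design is also supplied.

Less is known about a *given* decision set. Tight rates have been found for particular families, such as products of simplices and subsets of a fixed size [10–12]. For an arbitrary network, Maiti et al. [11] efficiently attain $\tilde O(R\sqrt{nT\ln m})$, even with high probability. That rate is optimal for some networks but not for all.

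Our answer uses the following quantity. Let $X\subseteq\{0,1\}^n$. Call a set $B$ of $d$ coordinates *determining* if a point of the affine hull of $X$ is determined by its entries in $B$. Define

$$\omega(X)=\max_{q\in\operatorname{conv}X}F(q),\qquad F(q)=\min_{B\text{ determining}}\ \sum_{i\in B}\sqrt{q_i(1-q_i)}.\tag{1}$$

The function $F$ is concave. In a network whose edges all lie on routes, $q$ is a unit flow and $B$ is the complement of a spanning tree.

We show that for every network, every bipartite perfect matching problem, and every matroid, the minimax regret against an adaptive adversary lies between

$$\Omega\big(R\,\omega(X)\sqrt{T/\ln n}\big)\quad\text{and}\quad O\big(R\,\omega(X)\sqrt{T\ln T\ln n}\big),\tag{2}$$

provided that $T/\ln T\ge n^5$. Table 1 places these results among the earlier ones.

**Table 1.** Regret bounds for $R=1$. In the first row, $D$ bounds the $\ell_1$-diameter of $X$ and $A$ bounds $\|c_t\|_1$. The quantity $\Gamma(X)\le\sqrt{d\ln m}$ is defined in Section 3. Our rows assume a polynomially long horizon.

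| Paper | Decision set | Method | Regret |
|---|---|---|---|
| Kujala and Elomaa [4] | Finite | FPL | $O(n(DA\ln n)^{1/3}T^{2/3})$ |
| Bubeck et al. [6] | Finite | Exponential weights | $O(\sqrt{nT\ln m})$ |
| Maiti et al. [11] | Any network | Regularization | $\tilde O(\sqrt{nT\ln m})$ |
| Wei [9] | Any, by oracle | FPL | $\tilde O(d^{5/4}\sqrt T)$ |
| This paper | Finite, by oracle | FPL | $O(\min\{\Gamma(X),d\}\sqrt{T\ln T})$ |
| This paper | Zero–one, by oracle | FPL | $\tilde O(\omega(X)\sqrt T)$ |
| This paper | Any network or matroid | Lower bound | $\tilde\Omega(\omega(X)\sqrt T)$ |

Section 2 constructs the cost estimate. Section 3 gives the algorithm and its general bound, and Section 3.1 specializes the bound to zero–one decisions. Section 4 proves the lower bound.

## 2 Estimating the Cost Vector from Sampled Leaders

We scale the costs so that $R=1$. Awerbuch and Kleinberg [2] showed that polynomially many oracle calls suffice to find a 2-approximate *barycentric spanner* of a set. This is a basis chosen from the set in which every member has coefficients in $[-2,2]$. Translate one decision to the origin and use such a spanner as the basis. Until Section 3.1 we may then assume that

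$$\{0,e_1,\dots,e_d\}\subseteq X\subseteq[-2,2]^d.$$

The oracle remains available in these coordinates. The cost becomes an affine function $\ell_t(x)=\ell_t(0)+c_t\cdot x$ with $|\ell_t|\le1$ on $X$.

Let $T\ge3$ and set

$$\gamma=\Big(\frac{d^2\ln T}{T}\Big)^{2/3},\qquad \kappa=\frac{\gamma}{4d},\qquad K=\frac{16d}{\kappa},\qquad N=\lceil 8K\ln T\rceil .$$

If $\gamma>1/2$, the trivial regret bound $2T$ already implies Theorem 1 below. We therefore assume $\gamma\le1/2$. Then $d^2\ln T\le\gamma T$ and $K\le64T$.

Let $\nu$ give mass $1/2$ to the origin and $1/(2d)$ to each $e_i$. Its covariance is at least $I/(4d)$. Given a distribution $p$ on $X$, draw independent samples $y_1,\dots,y_{2N}$ from it and put

$$\tilde p=(1-\gamma)\operatorname{Unif}(y_1,\dots,y_{2N})+\gamma\nu.\tag{3}$$

The mean $\mu$ and covariance $C$ of $\tilde p$ can be computed exactly, and $C\succeq\kappa I$. After playing $x_t\sim\tilde p$ we use the centered form of the least squares estimate of [5],

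$$\hat c_t=\ell_t(x_t)\,C^{-1}(x_t-\mu).$$

Write $\|v\|_C^2=v^\top Cv$. The diameter of $X$ is at most $4\sqrt d$. Hence, conditionally on the sample and on $\ell_t$,

$$\mathbb E\hat c_t=c_t,\qquad \mathbb E\hat c_t\hat c_t^\top\preceq C^{-1},\qquad \|\hat c_t\|_C^2\le K.\tag{4}$$

Call the sample *good* if $\operatorname{Cov}(p)\preceq8C$.

**Lemma 1.** *The sample is good with probability at least $1-T^{-3}$.*

*Proof.* Put $\Delta_k=y_{2k}-y_{2k-1}$ and $Y_k=\Delta_k\Delta_k^\top/8+\kappa I$. The covariance of a mixture dominates the average covariance of its parts, so $C\succeq\frac1N\sum_kY_k$. Moreover, $\mathbb EY_k=\operatorname{Cov}(p)/4+\kappa I$ and

$$Y_k\preceq(2d+\kappa)I\preceq (K/4)\,\mathbb EY_k.$$

The matrix Chernoff bound [13] says that the average of $N$ i.i.d. matrices with $0\preceq Y_k\preceq b\,\mathbb EY_k$ dominates $\frac12\mathbb EY_k$, except with probability $d\exp(-N/(8b))$. Here that probability is at most $dT^{-4}\le T^{-3}$. ∎

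## 3 An Upper Bound for a Gaussian Bandit FPL Algorithm

Table 2 gives the algorithm. Adding $\hat c_t\hat c_t^\top$ to the covariance of the perturbation, and following the growth of its determinant, are ideas of Wei [9]. We add a widening step. It enlarges the perturbation only in directions where the next estimate could be too large, so the initial perturbation can be small.

**Table 2.** The bandit FPL algorithm.

> Start with $\theta=0$ and $\Sigma=I$. In round $t$:
>
> 1. **Sampling step.** Let $p$ be the law of $M(\theta+Z)$ for $Z\sim\mathcal N(0,\Sigma)$. Draw $2N$ such leaders and form $\tilde p$, $\mu$, and $C$ as in (3).
> 2. **Widening step.** If $\Sigma^{-1}\not\preceq C/(4K)$, choose $v$ with $\|v\|_{\Sigma^{-1}}^2=1/4$ and $\|v\|_C^2<K$. Add $vv^\top$ to $\Sigma$ and return to step 1.
> 3. **Playing step.** Otherwise play $x_t\sim\tilde p$ and put $v=\hat c_t$. Add $v$ to $\theta$ and $vv^\top$ to $\Sigma$.

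The vector in step 2 is found by an eigenvector computation. An *iteration* is a sampling step together with the update that follows it. By (4) and the test in step 2, every iteration satisfies

$$\|v\|_{\Sigma^{-1}}^2\le\tfrac14,\qquad \|v\|_C^2\le K,\qquad \|v\|_2^2\le K/\kappa=K^2/(16d).\tag{5}$$

**Lemma 2.** *Every run has $O(d\ln T)$ widening steps, and hence $O(T)$ iterations. There is a deterministic $\Lambda=O(\ln T)$ such that $2\ln\|\Sigma\|_{\rm op}\le\Lambda$ throughout.*

*Proof.* A widening step multiplies $\det\Sigma$ by $5/4$, and a playing step does not decrease it. After $W$ widening steps,

$$(5/4)^{W/d}\le\|\Sigma\|_{\rm op}\le1+(T+W)K^2\le2^{13}T^3(1+W/d).$$

This gives $W/d=O(\ln T)$, and the other claims follow. ∎

The algorithm thus runs in polynomial time. We analyze it with the potential

$$\Phi(\theta,\Sigma)=\mathbb E\min_{x\in X}(\theta+Z)\cdot x,\qquad Z\sim\mathcal N(0,\Sigma).$$

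For a fixed state and a fixed vector $v$, write $y=M(\theta+Z)$, $\bar y=\mathbb Ey$, and

$$\alpha=\|v\|_{\Sigma^{-1}},\qquad \sigma=\|v\|_{\operatorname{Cov}(p)},\qquad J=\mathbb E\big[(v\cdot y)(v^\top\Sigma^{-1}Z)\big].$$

The minimizer $y$ is almost surely unique, and $|J|\le\sigma\alpha$ by Cauchy–Schwarz.

**Lemma 3.** *If $\alpha\le1/2$ and $\iota\in\{0,1\}$, then*

$$\iota\,v\cdot\bar y\le\Phi(\theta+\iota v,\Sigma+vv^\top)-\Phi(\theta,\Sigma)+|J|+O(\sigma\alpha^2).$$

*Proof.* Let $\varphi(s)=\Phi(\theta+sv,\Sigma)$ and $G=v^\top\Sigma^{-1}Z\sim\mathcal N(0,\alpha^2)$. Shifting the Gaussian density gives

$$\varphi'(s)=\mathbb E\big[(v\cdot y)\exp(sG-s^2\alpha^2/2)\big].$$

The variable $\exp(sG-s^2\alpha^2/2)-1-sG$ has mean zero. Its variance is $\exp(s^2\alpha^2)-1-s^2\alpha^2\le s^4\alpha^4\exp(s^2/4)$. Cauchy–Schwarz and integration in $s$ yield

$$\big|\varphi(s)-\varphi(0)-s\,v\cdot\bar y-s^2J/2\big|\le\sigma\alpha^2|s|^3\exp(s^2/8).$$

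Now average over $s\sim\mathcal N(\iota,1)$. We have $\mathbb E\varphi(s)=\Phi(\theta+\iota v,\Sigma+vv^\top)$ and $\mathbb Es^2\le2$, and the right-hand side has mean $O(\sigma\alpha^2)$. ∎

The main task is to bound the sum of the terms $|J|$. We do this by splitting the noise along a chain of subspaces, which appears only in the analysis.

Let $\phi_1,\dots,\phi_d$ be any affine coordinate system on the affine hull of $X$. Let $V_j$ be the space of directions along which $\phi_1,\dots,\phi_j$ are constant, so that $\dim V_j=d-j$. Choose vectors $b_1,\dots,b_d$ that are orthonormal for the inner product $b^\top\Sigma b'$ and such that $b_{j+1},\dots,b_d$ span $V_j$ for every $j$. Then $\Sigma^{-1}=\sum_jb_jb_j^\top$, and the variables $g_j=b_j\cdot Z$ are independent standard Gaussians. With $a_j=\mathbb E[g_jy]$ we get

$$J=\sum_{j=1}^d(v\cdot b_j)(v\cdot a_j).\tag{6}$$

The next lemma controls the tail sums of the first factors by dimension, and the initial sums of the second factors by entropy. We write $H_p$ for Shannon entropy when the decision has law $p$. Bounding the bias of a data-dependent choice by its entropy is a standard device; see Russo and Zou [14].

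**Lemma 4.** *Fix the coordinate system and an index $0\le j\le d$.*

*(a) In every run, the sum of $\sum_{i>j}(v\cdot b_i)^2$ over all iterations is at most $(d-j)\Lambda$.*

*(b) In an iteration with a good sample, $\|a_i\|_{C^{-1}}^2\le8$ for all $i$, and*

$$\sum_{i\le j}\|a_i\|_{C^{-1}}^2\le16\,H_p(\phi_1,\dots,\phi_j).$$

*Proof.* (a) Restrict the quadratic form $\Sigma$ to $V_j$. An update multiplies the determinant of this restriction by $1+u$, where $u=\sum_{i>j}(v\cdot b_i)^2\le1/4$. The determinant starts at one and ends at most at $\|\Sigma\|_{\rm op}^{d-j}$. Apply $u\le2\ln(1+u)$ and Lemma 2.

(b) Let $U=(\phi_1(y),\dots,\phi_j(y))$. Two decisions with the same first $j$ coordinates differ by a vector of $V_j$. The difference of their perturbed costs therefore depends on $Z$ only through $g_{>j}$. Consequently, $y$ is almost surely a function of $(U,g_{>j})$.

For $i\le j$ put $\bar g_i=\mathbb E[g_i\mid U,g_{>j}]$. Then $a_i=\mathbb E[\bar g_i(y-\bar y)]$. For every vector $w$, Cauchy–Schwarz and goodness give $(w\cdot a_i)^2\le8\|w\|_C^2\,\mathbb E\bar g_i^2$. Thus

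$$\|a_i\|_{C^{-1}}^2\le8\,\mathbb E\bar g_i^2\le8.$$

Taking $j=d$ proves the first claim for all $i$.

For a standard Gaussian vector $g$ and an event $\mathcal A$, Jensen's inequality gives

$$\exp\big(w\cdot\mathbb E[g\mid\mathcal A]\big)\le\exp(\|w\|_2^2/2)/\Pr(\mathcal A).$$

The choice $w=\mathbb E[g\mid\mathcal A]$ shows that $\|\mathbb E[g\mid\mathcal A]\|_2^2\le2\ln(1/\Pr(\mathcal A))$. Condition on $g_{>j}$, and apply this to $g_{\le j}$ and each event $U=u$. Averaging gives

$$\sum_{i\le j}\mathbb E\bar g_i^2\le2H(U\mid g_{>j})\le2H(U).\qquad∎$$

Balancing the two parts of the lemma leads to the quantity

$$\Gamma(X)=\sup_p\ \inf_{\substack{\phi_1,\dots,\phi_d\\ 0<\eta_1\le\dots\le\eta_d}}\ \frac12\sum_{j=1}^d\Big(\eta_j+\frac{H_p(\phi_j\mid\phi_{<j})}{\eta_j}\Big).\tag{7}$$

Here $p$ ranges over the distributions on $X$ and $\phi$ over the affine coordinate systems. Equal weights $\eta_j$ and the chain rule show that $\Gamma(X)\le\sqrt{d\ln m}$.

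**Theorem 1.** *For every finite decision set $X$, every $T\ge3$, and every oblivious or adaptive adversary, the algorithm of Table 2 has regret*

$$O\Big(R\min\{\Gamma(X),d\}\sqrt{T\ln T}+R\,d^{4/3}T^{1/3}\ln^{2/3}T\Big).$$

*The implied constant is absolute.*

*Proof.* Fix $x\in X$. Let $p_t$ and $\bar y_t$ be the values of $p$ and $\bar y$ in the iteration that plays round $t$.

We first pass from the true costs to the estimates. In any iteration of round $t$, let $\hat y$ be the mean of the sampled leaders. The terms $c_t\cdot(\hat y-\bar y)$ are martingale differences of absolute value at most 2, and their number is bounded. Their sum over all iterations therefore has mean zero. By Lemma 2, omitting the widening iterations changes this sum by $O(d\ln T)$. Mixing in $\nu$ costs at most $2\gamma T$. Using (4), we obtain

$$\mathbb E\sum_tc_t\cdot(x_t-x)\le\mathbb E\sum_t\hat c_t\cdot(\bar y_t-x)+O(\gamma T).$$

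Next, sum Lemma 3 over the iterations, with $\iota=1$ for playing and $\iota=0$ for widening. Since $\Phi(0,I)\ge-2d$ and $\Phi(\theta,\Sigma)\le\theta\cdot x$,

$$\sum_t\hat c_t\cdot(\bar y_t-x)\le2d+\sum_{\text{iterations}}\big(|J|+O(\sigma\alpha^2)\big).$$

Three groups of terms on the right are small.

- By (5), $\sigma\le K$ always. Lemmas 1 and 2 show that iterations with a bad sample contribute $O(1)$ in expectation.
- With a good sample, $\sigma\le\sqrt{8K}$. By Lemma 4(a) with $j=0$, the remainders $O(\sigma\alpha^2)$ of these iterations total $O(\sqrt K\,d\ln T)$.
- By Lemma 2 and $|J|\le\sigma\alpha$, the terms $|J|$ of good widening iterations also total $O(\sqrt K\,d\ln T)$.

Our parameters satisfy $\sqrt K\,d\ln T=8\gamma T$. The regret is thus at most $\mathbb ES+O(\gamma T)$, where $S$ is the sum of $|J|$ over the good playing iterations.

Fix a coordinate system, weights $0<\eta_1\le\dots\le\eta_d$, and $\tau=4\sqrt{T/\Lambda}$. By (6),

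$$|J|\le\frac\tau2\sum_j\eta_j(v\cdot b_j)^2+\frac1{2\tau}\sum_j\frac{(v\cdot a_j)^2}{\eta_j}.$$

The weights $\eta_j$ are nondecreasing. Summation by parts and Lemma 4(a) therefore bound the total of the first term by $\frac\tau2\Lambda\sum_j\eta_j$.

For the second term, (4) bounds the conditional mean of $(\hat c_t\cdot a_j)^2$ by $\|a_j\|_{C^{-1}}^2$. The weights $1/\eta_j$ are nonincreasing, so summation by parts and Lemma 4(b) give

$$\sum_j\frac{\|a_j\|_{C^{-1}}^2}{\eta_j}\le16\sum_j\frac{H_{p_t}(\phi_j\mid\phi_{<j})}{\eta_j}.$$

Conditional entropy is concave in the joint law. With the deterministic distribution $\bar p=\frac1T\mathbb E\sum_tp_t$, we conclude that

$$\mathbb ES\le2\sqrt{T\Lambda}\,\sum_j\Big(\eta_j+\frac{H_{\bar p}(\phi_j\mid\phi_{<j})}{\eta_j}\Big).$$

Neither $S$ nor $\bar p$ depends on $\phi$ or $\eta$. Taking the infimum gives $\mathbb ES\le4\Gamma(X)\sqrt{T\Lambda}$.

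If we instead take $\eta_j=1$ and use $\|a_j\|_{C^{-1}}^2\le8$, we get $\mathbb ES\le3d\sqrt{T\Lambda}$. Finally, $\gamma T=d^{4/3}T^{1/3}\ln^{2/3}T$. ∎

Together with the trivial bound $2RT$, Theorem 1 gives $O(Rd\sqrt{T\ln T})$ for all $T\ge3$. Thus the extra factor $d^{1/4}$ in the oracle bound of [9] is not needed.

### 3.1 Restriction to Zero–One Decisions

We return to the original coordinates and assume $X\subseteq\{0,1\}^n$. Let $q^0$ be the average of $d+1$ affinely independent decisions. Every coordinate that is not constant on $X$ satisfies $q^0_i\in[\frac1{d+1},\frac d{d+1}]$. Hence

$$\omega(X)\ge F(q^0)\ge\sqrt d/2.\tag{8}$$

**Corollary 1.** *If $X\subseteq\{0,1\}^n$, $T\ge3$, and $T/\ln T\ge d^5$, then the regret of the algorithm is $O\big(R\,\omega(X)\sqrt{T\ln T\ln n}\big)$.*

*Proof.* Let $p$ have mean $q$, and let $B$ attain the minimum in $F(q)$. In (7), use the coordinates in $B$ in order of increasing entropy, and let their weights tend to the square roots of their entropies. Conditioning does not increase entropy, so the infimum is at most $\sum_{i\in B}\sqrt{H_p(x_i)}$.

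With $r_i=\min\{q_i,1-q_i\}\le2q_i(1-q_i)$ we have

$$H_p(x_i)\le r_i\big(1+\ln(1/r_i)\big)\le\max\{r_i,d^{-2}\}(1+2\ln d).$$

Thus $\Gamma(X)\le(\sqrt2\,\omega(X)+1)\sqrt{1+2\ln d}$. Under the assumption on $T$, the second term of Theorem 1 is at most $R\sqrt{dT\ln T}$. Inequality (8) completes the proof. ∎

The gain over $\sqrt{nT\ln m}$ can be polynomial. Join the start node to the end node by $s^2$ direct links, and also by a chain of $s$ double links. Then $n=s^2+2s$ and $m=s^2+2^s$, so $\sqrt{n\ln m}=\Theta(n^{3/4})$. The direct links carry a total flow of at most one, so $\omega\le3s=O(n^{1/2})$.

The minimum over $B$ in (1) matters as well. Take a path on the nodes $0,\dots,s^2$ and add all shortcuts $i\to i+s$. The shortcuts form a determining set, and a route uses at most $s$ of them. Cauchy–Schwarz gives $\omega\le s^{3/2}$. The corresponding sum over all edges exceeds $s^2/2$ when half of the flow follows the path and half uses only shortcuts.

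## 4 The Lower Bound

We treat two classes of sets $X\subseteq\{0,1\}^n$.

- **Integral linear programs.** Here $\operatorname{conv}X=\operatorname{aff}X\cap\mathbb R_{\ge0}^n$. This class contains the routes of every acyclic network and the perfect matchings of every bipartite graph.
- **Matroids.** Here $X$ consists of the bases of a matroid, for example the spanning trees of a graph.

In both classes $0\notin\operatorname{aff}X$. In the first, $\operatorname{conv}X$ would otherwise be a bounded cone with more than one point. In the second, the coordinates have a fixed positive sum. Every affine function on $X$ is therefore given by a cost vector.

**Theorem 2.** *Let $X$ belong to either class and let $T\ge n^3$. For every algorithm there is an adaptive adversary that forces regret $\Omega\big(R\,\omega(X)\sqrt{T/\ln n}\big)$. For matroids the factor $\ln n$ can be omitted. The implied constants are absolute.*

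Together with Corollary 1, this proves (2). The adversary is supplied by the following lemma, which is proved in Appendix A.

**Lemma 5.** *Let $R=1$, $0\notin\operatorname{aff}X$, and $T\ge n^3$. Let $\xi_1,\dots,\xi_k,\psi$ be affine functions on $\operatorname{aff}X$. Let $\lambda_1,\dots,\lambda_k>0$ have sum $L$, and suppose that*

$$\sum_j\lambda_j^3\xi_j(x)^2=\psi(x)\le2n^{3/2}\ \text{ for all }x\in X,\qquad \sum_j\lambda_j^{-1}\le2n^{3/2}.\tag{9}$$

*Let $\vartheta$ be uniform on $[-1,1]^k$. Suppose that some $\beta\in(0,1]$ and some measurable $z=z(\vartheta)\in\operatorname{conv}X$ satisfy*

$$\mathbb E\sum_j\lambda_j\vartheta_j\xi_j(z)\ge\frac{\beta L}{24},\qquad \max_j|\xi_j(z)|\le\beta,\qquad \mathbb E\psi(z)\le2L.\tag{10}$$

*Then every algorithm has regret at least $\beta L\sqrt T/12000$ against some adaptive adversary.*

*Proof of Theorem 2.* Coordinates that are constant on $X$ play no role, so $i$ ranges over the others. Let $q$ be the midpoint of $q^0$ and a maximizer of $F$. Then

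$$F(q)\ge\omega(X)/2,\qquad r_i:=\min\{q_i,1-q_i\}\ge1/(4d).$$

The affine function

$$s_i(x)=q_i(1-q_i)+(1-2q_i)(x_i-q_i)$$

equals $(x_i-q_i)^2$ whenever $x_i\in\{0,1\}$. This is what lets an affine $\psi$ satisfy (9).

**Integral linear programs.** Let $V$ be the direction space of $\operatorname{aff}X$. The functionals $\delta\mapsto\delta_i/q_i$ span its dual. The Kiefer–Wolfowitz theorem [15] gives weights $w_i\ge0$ with sum $d$ and the following two properties. First,

$$\langle\delta,\delta'\rangle=\sum_iw_i\delta_i\delta_i'/q_i^2$$

is an inner product on $V$. Second, the vectors $u_i\in V$ defined by $\langle u_i,\delta\rangle=\delta_i/q_i$ have norm at most one, with equality when $w_i>0$. In orthonormal coordinates for this inner product, $\sum_iw_iu_iu_i^\top=I$.

Give each set $B$ of $d$ coordinates the weight $\det\big((\sqrt{w_i}u_i)_{i\in B}\big)^2$. By the Cauchy–Binet formula this is a probability distribution on determining sets, and

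$$\Pr(i\notin B)=\det(I-w_iu_iu_i^\top)=1-w_i.$$

Averaging over $B$ shows that $\sum_iw_i\sqrt{q_i}\ge F(q)$.

Let $f_1,\dots,f_d$ be an orthonormal eigenbasis of $\sum_iw_iq_i^{3/2}u_iu_i^\top$, with eigenvalues $\lambda_1^3,\dots,\lambda_d^3$. For each $j$ the numbers $w_i\langle u_i,f_j\rangle^2$ sum to one. Concavity of the cube root gives

$$\lambda_j\ge\sum_iw_i\langle u_i,f_j\rangle^2\sqrt{q_i}\ge\frac1{2\sqrt d},\qquad L\ge\sum_iw_i\sqrt{q_i}\ge\frac{\omega(X)}2.$$

Put $\xi_j(x)=\langle f_j,x-q\rangle$ and $\psi=\sum_iw_is_i/\sqrt{q_i}$. Then (9) holds, and $\psi(q)\le L$.

Let $\beta=(2\ln(12n))^{-1/2}$ and $\delta=\beta\sum_j\vartheta_jf_j$. Let $\mathcal G$ be the event that $|\langle u_i,\delta\rangle|\le1$ for all $i$. By Hoeffding's inequality, $\Pr(\mathcal G)\ge5/6$. On $\mathcal G$ the point $q+\delta$ is nonnegative and therefore lies in $\operatorname{conv}X$.

Set $z=q+\delta\mathbf 1_{\mathcal G}$. Then $\xi_j(z)=\beta\vartheta_j\mathbf 1_{\mathcal G}$ and $\mathbb E[\vartheta_j^2\mathbf 1_{\mathcal G}]\ge\frac13-\frac16$. By symmetry $\mathbb Ez=q$. Hence (10) holds, and Lemma 5 gives the claim.

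**Matroids.** Put

$$\lambda_i=\sqrt{r_i},\qquad \xi_i(x)=\frac{x_i-q_i}{r_i},\qquad \psi=\sum_i\frac{s_i}{\sqrt{r_i}},\qquad \beta=\frac12.$$

Then (9) holds and $L\ge F(q)\ge\omega(X)/2$. Define

$$Q=\{z\in\operatorname{conv}X:|z_i-q_i|\le r_i/2\text{ for all }i\},\qquad h(\vartheta)=\max_{z\in Q}\sum_i\vartheta_i\frac{z_i-q_i}{\sqrt{r_i}},$$

and let $z(\vartheta)$ be a maximizing vertex. On $Q$ we have $|\xi_i|\le\beta$ and $\psi\le2L$. It remains to prove $\mathbb Eh(\vartheta)\ge L/48$.

We use three standard facts about submodular functions [16, 17].

1. Every point $z$ of a matroid base polytope has a partition of the coordinates into blocks with integer $z$-sums, such that any sufficiently small change preserving the block sums stays in the polytope.
2. A nonempty intersection of a base polytope with a box is the base polytope of a submodular function. In particular, $G(I)=\max_{z\in Q}\sum_{i\in I}(z_i-q_i)$ is submodular. Since $G$ vanishes on the empty and the full set, the greedy formula reads $h(\vartheta)=\int_{\mathbb R}G(\{i:\vartheta_i/\sqrt{r_i}>s\})\,ds$.
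3. Among random sets with given inclusion probabilities, the one supported on a chain minimizes the expectation of a submodular function.

Take any vertex $z^*$ of $Q$, and call $i$ *tight* if $|z_i^*-q_i|=r_i/2$. Each block from fact 1 has at most one coordinate that is not tight, since otherwise $z^*$ could move in two opposite directions within $Q$.

Suppose $i$ is such a coordinate. The distance from $z^*_i$ to the integers is at least $r_i/2$. Because the block sum is an integer, this distance is at most $\frac32\sum_{i'}r_{i'}$, where $i'$ runs over the rest of the block. Thus $\sqrt{r_i}\le\sqrt3\sum_{i'}\sqrt{r_{i'}}$. The tight coordinates therefore carry at least a third of $L$, and

$$\sum_i|z_i^*-q_i|/\sqrt{r_i}\ge L/6.\tag{11}$$

We finish with a coupling in the style of Feige, Mirrokni, and Vondrák [18]. Let $I=\{i:z_i^*>q_i\}$, and let $U,U'$ be independent and uniform on $[-1,1]$. First replace all $\vartheta_i$ with $i\in I$ by $U$, and then replace all the others by $U'$. By facts 2 and 3, applied for each $s$ and conditionally on the other group, neither replacement increases $\mathbb Eh$.

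Now $h\ge0$ always, and on the event $U>0>U'$ we can use $z^*$ in the maximum. Both $U$ and $-U'$ have integral $1/8$ over that event. By (11), $\mathbb Eh(\vartheta)\ge L/48$. Lemma 5 gives the claim. ∎

## 5 Conclusions and Discussion

The question of achievable regret raised in [4] has an explicit answer for networks, bipartite matchings, and matroids. For polynomially long horizons, the minimax regret of each such set against an adaptive adversary is $R\,\omega(X)\sqrt T$ up to logarithmic factors. One FPL algorithm attains it without computing $\omega(X)$ or a determining set. The same algorithm obeys the entropy bound of Theorem 1 on every finite set.

The results have limits. The upper bounds hold against both kinds of adversary, but the lower bound uses adaptivity, and some sets may be easier against an oblivious one. We do not prove a high-probability bound. When $\Gamma(X)$ is of order $\sqrt{n\ln m}$, as in the expert setting, our leading term exceeds the bound of [6] by a factor $\sqrt{\ln T}$. Closing the logarithmic gap in (2), and finding the right rate for short horizons, remain open.

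## A Proof of Lemma 5

The adversary hides $\vartheta$ and puts into the cost only the part of it that has not yet been learned, much as in the feedback code of Schalkwijk and Kailath [19]. The algorithm gains nothing from this part on average, while the point $z(\vartheta)$ does. A multiple of $\psi$ charges each decision for the information it collects.

*Proof.* Let $\zeta_1,\zeta_2,\dots$ be independent with density $f(u)=\cos^2(\pi u/2)\mathbf 1\{|u|\le1\}$. This density is continuously differentiable. Its score $(f'/f)(\zeta_t)$ has mean zero and variance $\pi^2$. Put

$$\varepsilon=\frac1{240\sqrt T},\qquad \rho=\frac{\pi\beta\varepsilon^2\sqrt T}{2}=\frac{\pi\beta\varepsilon}{480}.$$

Let $\hat\vartheta_t$ be the posterior mean of $\vartheta$ given the decisions and observed costs before round $t$. The cost in round $t$ is

$$\ell_t(x)=\frac{\zeta_t}2+\rho\psi(x)-\varepsilon\sum_j\lambda_j(\vartheta_j-\hat\vartheta_{t,j})\xi_j(x).\tag{12}$$

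This defines the costs recursively. By (9) and Cauchy–Schwarz, $\sum_j\lambda_j|\xi_j(x)|\le2n^{3/2}$ on $X$. Therefore $|\ell_t|\le\frac12+6\varepsilon n^{3/2}\le1$ on $X$.

Given the history before round $t$, equation (12) expresses each earlier $\zeta_s$ as an affine function of $\vartheta$. The posterior density on $[-1,1]^k$ is proportional to

$$\mathcal L(\vartheta)=\prod_{s<t}f(\zeta_s(\vartheta)).$$

It is unchanged if we also condition on the random seed of the algorithm. Hence the last term of (12) has mean zero at $x_t$, and

$$\mathbb E\sum_t\ell_t(x_t)=\rho\Psi,\qquad\text{where }\ \Psi=\mathbb E\sum_t\psi(x_t).\tag{13}$$

We next bound how far the posterior mean moves. Integration by parts on $[-1,1]^k$ gives

$$\int\vartheta_j\mathcal L=\int\frac{1-\vartheta_j^2}2\,\partial_j\mathcal L.$$

The derivative of $\mathcal L$ vanishes wherever $\mathcal L$ does. Thus $\hat\vartheta_{t,j}$ is the posterior mean of $\frac12(1-\vartheta_j^2)\,\partial_j\ln\mathcal L$, where

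$$\partial_j\ln\mathcal L=2\varepsilon\lambda_j\sum_{s<t}\xi_j(x_s)\,(f'/f)(\zeta_s).$$

The summands are martingale differences, so Jensen's inequality yields

$$\mathbb E\hat\vartheta_{t,j}^2\le\pi^2\varepsilon^2\lambda_j^2\sum_{s<t}\mathbb E\xi_j(x_s)^2.$$

By (9), it follows that $\sum_j\lambda_j\mathbb E\hat\vartheta_{t,j}^2\le\pi^2\varepsilon^2\Psi$. Cauchy–Schwarz and (10) then give

$$\mathbb E\sum_j\lambda_j\hat\vartheta_{t,j}\xi_j(z)\le\pi\beta\varepsilon\sqrt{L\Psi}.$$

Substitute $z$ into (12). Using (10) and $2\sqrt{TL\Psi}\le\Psi+TL$, we get

$$\mathbb E\sum_t\ell_t(z)\le2\rho TL-\frac{\varepsilon\beta TL}{24}+2\rho\sqrt{TL\Psi}\le\rho\Psi+3\rho TL-\frac{\varepsilon\beta TL}{24}.$$

Subtracting this from (13) cancels $\Psi$:

$$\mathbb E\sum_t\big(\ell_t(x_t)-\ell_t(z)\big)\ge\varepsilon\beta TL\Big(\frac1{24}-\frac{3\pi}{480}\Big)\ge\frac{\beta L\sqrt T}{12000}.$$

Some fixed value of $\vartheta$ attains at least this average. For that value, (12) is an adaptive adversary and $z(\vartheta)$ is a fixed point of $\operatorname{conv}X$. The costs are affine, so the regret against some fixed decision in $X$ is at least as large. ∎
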